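# Minimax Batched Multi-agent Learning via Clipped Optimistic Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents who must stay close to equilibrium over $T$ rounds of an unknown general-sum game, but may revise their play only between $M$ batches. For a single agent, $O(\log\log T)$ batches are known to suffice for $\tilde O(\sqrt T)$ regret. We determine the corresponding trade-off for general-sum games and find that it is different. With $K$ joint actions, where $K$ ranges from order $M\log(MT)$ up to $T$, the minimax regret for Nash and for correlated equilibria is

$$K^{1-\alpha_M}\,T^{\alpha_M},\qquad \alpha_M=\frac{2M-2}{4M-5},$$

up to factors polynomial in $M$ and $\log T$. Hence $\Theta(\log T/\log\log T)$ batches are necessary and sufficient for $\tilde O(\sqrt T)$ regret. The upper bound is attained by CLOE (CLipped Optimistic Equilibria), which plays approximate equilibria of an optimistic game and limits how fast that game may change. It also covers coarse correlated equilibria, kernel models and tabular Markov games. The lower bound holds with two agents and adaptively chosen batch sizes.

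## 1. Introduction

In many applications of multi-agent reinforcement learning, such as vehicle fleets, collecting data is much easier than deploying new policies. Learning then takes place in a few large batches. The agents act in the real environment throughout, so every policy that is deployed should be close to an equilibrium.

For one agent, the cost of batching is well understood. The minimax regret of a stochastic bandit with $M$ batches grows as $T^{1/(2-2^{1-M})}$ (Perchet et al., 2016; Gao et al., 2019). The optimal algorithms use *elimination*: they sample all actions that may still be optimal and then discard some of them.

Elimination does not carry over directly to equilibria. Whether a profile is an equilibrium depends on the payoffs of deviations from it, and the deviating profiles may be too far from equilibrium to be sampled. Sessa et al. (2022) avoid this difficulty by playing an equilibrium of an *optimistic game*, whose error depends only on the uncertainty along the profiles actually played. Their algorithm recomputes the equilibrium after every episode, and each new equilibrium may lie in an unexplored region.

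In this work we turn optimistic equilibrium computation into an elimination method, and we prove that its trade-off between regret and batches is optimal.

### 1.1 Related Work

Batched bandit guarantees have been extended to kernel models (Li and Scarlett, 2022) and to episodic reinforcement learning. With horizon $H$ and $A$ actions, Zhang et al. (2022) show that $O(H+\log\log T)$ batches suffice for $\tilde O(\sqrt T)$ regret and that $\Omega(H/\log_A T+\log\log T)$ are needed.

The closest work is by Qiao and Wang (2024), who ask how little adaptivity is needed to learn Markov games. They obtain $O(H+\log\log T)$ batches in the *two-player zero-sum* case. Their regret measures the exploitability of the max-player only, so the other player can explore freely. When the duality gap of both players is charged, Hait et al. (2026) obtain a gap of $\tilde O(t^{-1/2})$ in zero-sum matrix games with $O(\log t)$ updates. Following Saha and Krishnamurthy (2022), they also explain why standard elimination fails in games. Both analyses use the zero-sum structure.

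Optimistic equilibria were used in zero-sum Markov games by Bai and Jin (2020) and Xie et al. (2020), and in general-sum ones by Liu et al. (2021). We follow the formulation of Sessa et al. (2022), in which each agent has its own optimistic value for every joint policy. Lazy updating reduces the number of policy changes made by optimistic algorithms, but that number still grows with the dimension of the model (Abbasi-Yadkori et al., 2011; Xiong et al., 2023).

For general-sum games, we know of no earlier $\tilde O(\sqrt T)$ guarantee whose number of batches is independent of the size of the game. We also know of no lower bound beyond the single-agent one.

### 1.2 Our contributions

We give an algorithm with regret exponent $\alpha_M$ for any number of agents (Theorems 1 and 2), and a matching lower bound (Theorem 3). The exponent agrees with the bandit exponent for two and three batches and is strictly larger from four batches on.

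| Batches $M$ | 2 | 3 | 4 | 5 | Excess over $1/2$ | Batches for $\tilde O(\sqrt T)$ |
|---|---|---|---|---|---|---|
| Bandits | 2/3 | 4/7 | 8/15 | 16/31 | $1/(2^{M+1}-2)$ | $\Theta(\log\log T)$ |
| General-sum games | 2/3 | 4/7 | 6/11 | 8/15 | $1/(8M-10)$ | $\Theta(\log T/\log\log T)$ |

For tabular general-sum Markov games, we obtain $\tilde O(\sqrt T)$ regret with $H+O(\log T/\log\log T)$ batches. For Nash and correlated equilibria, the second term cannot be improved.

## 2. Problem Setup

There are $N$ agents. Agent $i$ has a finite policy set $\Pi^i$ and an unknown value function $V^i:\mathbf\Pi\to[0,1]$, where $\mathbf\Pi=\Pi^1\times\dots\times\Pi^N$. We write $[n]=\{1,\dots,n\}$.

**Def. 1 (Equilibrium gap).** For functions $U=(U^1,\dots,U^N)$ on $\mathbf\Pi$ and a distribution $P$ over $\mathbf\Pi$, let

$$\mathrm{gap}_U(P)=\max_{i\in[N]}\ \max_{\phi\in\Phi^i}\ \mathbb E_{\pi\sim P}\big[U^i(\phi(\pi^i),\pi^{-i})-U^i(\pi)\big].$$

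For correlated equilibria (CE), $\Phi^i$ consists of all maps $\Pi^i\to\Pi^i$. For coarse correlated equilibria (CCE) and Nash equilibria, it consists of the identity and the constant maps. The set $\mathcal E_0$ of *admissible* distributions consists of the product distributions in the Nash case, and of all distributions otherwise.

The gap is nonnegative, and for every $U$ some admissible $P$ has gap zero (Nash, 1950). On product distributions the three gaps coincide.

**Batched learning.** A central learner divides $T$ rounds into batches with endpoints $0=t_0\le t_1\le\dots\le t_M=T$. At time $t_{m-1}$, using past data and its own randomness, it chooses $t_m$ and admissible distributions $P_t$ for all $t_{m-1}<t\le t_m$. The joint policies $\pi_t\sim P_t$ are drawn independently. They are revealed, together with their feedback, at time $t_m$.

**Def. 2 (Equilibrium regret).** $R(T)=\sum_{t=1}^T\mathrm{gap}_V(P_t)$.

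This quantity bounds the dynamic regret of every agent, as defined by Sessa et al. (2022). We consider two kinds of feedback. In both, $K$ is the number of joint actions.

*Bandit games.* Policies are actions. The learner observes $y_t\in[0,1]^N$, drawn independently from a distribution that depends only on $\pi_t$ and has mean $V(\pi_t)$. We assume $V^i(\pi)=\langle\theta^i,\psi(\pi)\rangle$ with $\|\theta^i\|_2\le1$, for a known feature map $\psi$ such as that of a kernel. The maximum information gain is

$$\gamma_T=\max_{\pi_1,\dots,\pi_T}\tfrac12\log\det\Big(I+\sum_t\psi(\pi_t)\psi(\pi_t)^\top\Big).$$

An arbitrary game fits this model with one-hot features scaled by $\sqrt K$, and then $\gamma_T\le\frac K2\log(1+T)$.

*Markov games.* There are $S$ states, a horizon $H$ and a fixed initial state. Rewards are known and lie in $[0,1/H]$. The transition probabilities are unknown and may depend on the step. The set $\Pi^i$ consists of all deterministic history-dependent policies, and the feedback is the trajectory.

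Throughout, $M\ge2$ and $\alpha=\alpha_M=\frac12+\frac1{8M-10}$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $M$ and in the logarithms of the other parameters.

## 3. The CLOE Algorithm

CLOE alternates between two operations. It explores a set of candidate equilibria for one batch, and it then shrinks this set by lowering an optimistic game.

### 3.1 Learning optimistic values from one batch

We isolate what is needed from the statistical model. Fix a failure probability $\delta\in(0,1)$.

**Assumption 1.** There are constants $D\ge1$ and $\zeta\ge0$ and a procedure $\mathrm{Explore}(\mathcal E,n)$ with the following property. Given a nonempty compact set $\mathcal E\subseteq\mathcal E_0$ and $n\in[T]$, it plays $n$ members of $\mathcal E$ in one batch and returns functions $\mathrm{UCB}^i$. With probability at least $1-\delta/M$ given the past, there is a function $w:\mathbf\Pi\to[0,\infty)$ such that

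$$V^i\le \mathrm{UCB}^i\le V^i+\zeta+w\quad\text{for all } i,\qquad\qquad \max_{P\in\mathcal E}\mathbb E_P[w^2]\le \frac Dn .$$

The estimates must be optimistic everywhere, but they need to be accurate only on average under the candidates. Appendix A constructs such procedures for both kinds of feedback.

### 3.2 Clipping agents' value functions

The equilibria of the game $\mathrm{UCB}$ need not belong to the set just explored. CLOE therefore maintains its own optimistic game $U_m$ and lets each entry fall by at most $\epsilon_{m-1}$ after batch $m$, even when the data justify a larger decrease. The candidates are the approximate equilibria of $U_m$, with a tolerance $\tau_m$ equal to the total decrease still to come. Every later candidate is then already a candidate now.

If $D>T$, the bounds below follow from $R(T)\le T$, so let $D\le T$. Set $\rho=(D/T)^{1/(4M-5)}$, $\bar R=D^{1-\alpha}T^\alpha$ and $\epsilon_0=1$. For $m\in[M-1]$, set

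$$\epsilon_m=\rho^{M-2+m},\qquad n_m=\lceil\bar R/\epsilon_{m-1}\rceil,\qquad \tau_m=\sum_{l=m}^{M-2}\epsilon_l .$$

In particular, $\tau_{M-1}=0$.

**Algorithm 1 (CLOE).** Stop as soon as $T$ rounds have been played.

1. For $m=1,\dots,M-1$:
   - Obtain $\mathrm{UCB}_m$ from $\mathrm{Explore}(\mathcal E_{m-1},n_m)$.
   - If $m=1$, set $U_1=\mathrm{UCB}_1$. Otherwise set, entrywise,
   $$U^i_m=\max\Big\{U^i_{m-1}-\epsilon_{m-1},\ \min\{U^i_{m-1},\mathrm{UCB}^i_m\}\Big\}.\tag{1}$$
   - Set $\mathcal E_m=\{P\in\mathcal E_0:\mathrm{gap}_{U_m}(P)\le\tau_m\}$.
2. In batch $M$, play any member of $\mathcal E_{M-1}$ in all remaining rounds.

The batch sizes are fixed in advance. We make no claim of computational efficiency.

### 3.3 Theoretical guarantees

The following results hold for each of the three equilibrium notions. They are proved in Appendix A.

**Theorem 1 (Regret with $M$ batches).** *Under Assumption 1, with probability at least $1-\delta$, CLOE satisfies*

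$$R(T)\le 4M^2D^{1-\alpha}T^{\alpha}+\zeta T .$$

Clipping has a price. An entry that is poorly estimated in batch $m$ may never be fully corrected. Averaged over a later candidate, this leaves a bias of order $D/(n_m\epsilon_m)$. Keeping the bias below $\bar R/T$ is what makes the tolerances shrink only geometrically, whereas in bandits they shrink doubly exponentially.

**Theorem 2 (Bandit and Markov games).** *Each of the following holds with probability at least $1-\delta$.*

*(a) In bandit games, $M$ batches suffice for $R(T)\le4M^2D^{1-\alpha}T^\alpha$, where $D=O\big((1+\gamma_T)\log^2(NKM/\delta)\big)$.*

*(b) In Markov games, $H+M$ batches suffice for $R(T)\le(4M^2+3H)D^{1-\alpha}T^\alpha$, where $D=O\big(H^4S^3K^2\log(HSKM/\delta)\big)$.*

For $M\ge\log T/\log\log T$ we have $D^{1-\alpha}T^\alpha\le\sqrt{DT}\log T$. Part (a) then gives equilibrium regret $\tilde O(\sqrt{T(1+\gamma_T)})$. This is the single-agent rate of Valko et al. (2013), and it improves on the rate $\gamma_T\sqrt T$ given by the usual analysis of optimism (Chowdhury and Gopalan, 2017).

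## 4. Lower Bound: A Game with Adjustable Stakes

We now show that the exponent $\alpha_M$ cannot be improved.

**Theorem 3 (Lower bound).** *Let $M\ge2$ and $1\le A\le T$ be integers, and let $J_0=10+\log_2(M^2T)$. In each of the following settings, every $M$-batch learner has*

$$\mathbb E[R(T)]\ge\frac{A^{1-\alpha}T^\alpha}{4\cdot10^6M^4}$$

*on some bandit game with Bernoulli feedback:*

*(a) Nash or CE regret, with two agents who have at most $MA$ and $J_0$ actions respectively;*

*(b) CCE regret, with one agent who has at most $MA$ actions and at most $J_0$ further agents who have two actions each.*

In the construction, an *explorer* faces a bandit problem whose gaps are multiplied by a common factor, the *stakes*. A *tracker* sets the stakes, and prefers to lower them whenever the explorer experiments. Near equilibrium, this limits how much can be learned per round.

**Parameters.** In this section and in Appendix B, let $\rho=(A/T)^{1/(4M-5)}$, $c=1/(200M^2)$ and $g_0=1$. Set

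$$g_m=c\rho^{M-2+m}\ \ (m\in[M-1]),\qquad \eta=c\,g_{M-1},\qquad B=\eta T=c^2A^{1-\alpha}T^\alpha .$$

Direct substitution gives

$$g_m\le\rho g_{m-1},\qquad g_1^2\le\eta\le g_1\le c,\qquad g_1^2B=\rho\eta B=c^4A.\tag{2}$$

Let $J=1+\lfloor\log_2(1/g_1)\rfloor$, so that $J+1\le J_0$. The stakes at level $\ell$ are $\lambda_0=0$ and $\lambda_\ell=2^{\ell-J}$ for $\ell\in[J]$. Thus $g_1\le\lambda_1<2g_1$ and $\lambda_J=1$.

**The base game.** The explorer, agent 1, has a safe action $0$ and disjoint groups $\mathcal A_1,\dots,\mathcal A_{M-1}$ of $A$ further actions each. Put $z(0)=0$ and $z(a)=g_m$ for $a\in\mathcal A_m$. For $\ell\in\{0,\dots,J\}$ and $k\in[J]$, define

$$V^1(a,\ell)=\tfrac12-\eta\mathbb 1[a\ne0]-\lambda_\ell z(a),\qquad \xi_k(a)=\frac{\eta\mathbb 1[a=0]-\lambda_kz(a)}{4g_1}\in\big[-\tfrac14,\tfrac14\big].$$

- In setting (a), one tracker chooses $\ell$ and has value $\frac12+\sum_{k=1}^{\ell}\lambda_k\xi_k(a)$.
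- In setting (b), $J$ trackers choose one bit each, and $\ell$ is the number of leading ones. Tracker $k$ has value $\frac12+\mathbb 1[\ell\ge k]\,\xi_k(a)$.

**The alternatives.** For $j\in\mathcal A_m$, *game $j$* is obtained by adding $2\lambda_\ell g_m$ to $V^1(j,\ell)$ for every $\ell$. In the base game and in these alternatives, $V^1\in[\frac14,\frac34]$ and the trackers' values lie in $[0,1]$.

In the base game, regret far below $B$ requires playing mostly at full stakes. Until the alternatives in group $m$ are ruled out, however, the learner can afford total stakes of only about $B/g_m$. That amount yields information of order $\rho\eta B\ll A$ about group $m+1$, which is too little to rule it out. The groups must therefore be cleared one batch at a time, and the last group is still unresolved when the final batch is planned. Appendix B makes this argument precise and derives the following consequences.

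**Corollary 1 (Minimax rates).** *Consider Nash or CE regret.*

*(i) For $MJ_0\le K\le T$, the minimax expected regret over two-agent bandit games with at most $K$ joint actions is $\tilde\Theta(K^{1-\alpha_M}T^{\alpha_M})$.*

*(ii) A number of batches $M(T)$ permits expected regret $\mathrm{poly}(K,\log T)\sqrt T$ on all two-agent bandit games if and only if $M(T)=\Omega(\log T/\log\log T)$. This number is also necessary in Markov games with $H=2$ and $S=3$.*

The exponent is optimal for CCE as well, in the feature model. In setting (b) all values depend only on $(a,\ell)$. Scaled one-hot features of this pair give $\gamma_T=\tilde O(A)$, and $\log K=O(\log(MT))$, so Theorem 2(a) matches Theorem 3(b).

## 5. Conclusions

We have determined the minimax exponent of batched equilibrium learning in general-sum games. Square-root regret requires almost exponentially more batches than it does for one agent. The optimal trade-off is reached by limiting the speed at which an optimistic game is updated.

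Some questions remain open. Our CCE lower bound uses logarithmically many agents, and we do not know the CCE exponent for two agents. In our two-agent construction the tracker's action set grows logarithmically with $T$, so games of bounded size may admit better rates. We have also not optimized the dependence on $H$, $S$ and $K$ in Markov games.

## A. Proof of Theorems 1 and 2

The parameters of Section 3.2 satisfy $\bar R=D\rho^{-(2M-2)}=T\epsilon_{M-1}$. It follows that $n_m\le T$ and

$$\frac D{n_1}\le\epsilon_1^2,\qquad \frac{D}{n_m\epsilon_m}\le\frac{D}{\bar R\rho}=\epsilon_{M-1}\quad(2\le m\le M-1).\tag{3}$$

### A.1 Nesting and confidence lemmas

**Lemma 1.** *The sets $\mathcal E_m$ are nonempty and compact, and $\mathcal E_0\supseteq\mathcal E_1\supseteq\dots\supseteq\mathcal E_{M-1}$.*

*Proof.* Each $\mathcal E_m$ with $m\ge1$ is a closed subset of the compact set $\mathcal E_0$ and contains a Nash equilibrium of $U_m$. For $m\ge2$, (1) gives $0\le U^i_{m-1}-U^i_m\le\epsilon_{m-1}$. Hence every $P\in\mathcal E_m$ satisfies

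$$\mathrm{gap}_{U_{m-1}}(P)\le\mathrm{gap}_{U_m}(P)+\epsilon_{m-1}\le\tau_m+\epsilon_{m-1}=\tau_{m-1}.\qquad\blacksquare$$

**Lemma 2.** *Suppose that the first $m$ calls to Explore satisfy the bounds of Assumption 1. Then $U^i_m\ge V^i$, and every $P\in\mathcal E_m$ satisfies*

$$\mathbb E_P[U^i_m-V^i]\le\zeta+\epsilon_m+\tfrac M4\epsilon_{M-1}.$$

*Proof.* The first claim follows by induction from $U^i_m\ge\min\{U^i_{m-1},\mathrm{UCB}^i_m\}$.

Let $w_l$ be the function $w$ of call $l$, and put $\Delta_m=U^i_m-V^i-\zeta$. We show by induction that, at every joint policy,

$$\Delta_m\le\epsilon_m+\sum_{l=2}^m\frac{w_l^2}{4\epsilon_l}.\tag{4}$$

The set $\mathcal E_0$ contains all point masses, so $\Delta_1\le w_1\le\sqrt{D/n_1}\le\epsilon_1$. For $m\ge2$, (1) gives

$$\Delta_m\le\max\{\Delta_{m-1}-\epsilon_{m-1},\,w_m\}.$$

The first term is at most $\sum_{l=2}^{m-1}w_l^2/(4\epsilon_l)$ by induction. The second is at most $\epsilon_m+w_m^2/(4\epsilon_m)$ by the AM–GM inequality. This proves (4).

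By Lemma 1, any $P\in\mathcal E_m$ belongs to $\mathcal E_{l-1}$ for all $l\le m$, so $\mathbb E_P[w_l^2]\le D/n_l$. Take expectations in (4) and apply (3). $\blacksquare$

### A.2 Proof of Theorem 1

There are at most $M-1$ completed calls, and each fails with probability at most $\delta/M$. Suppose that none fails.

We use the optimistic comparison of Sessa et al. (2022). Since $U^i_m\ge V^i$, the true value of any deviation is at most its value in $U_m$. Hence, for $m\ge1$ and $P\in\mathcal E_m$,

$$\mathrm{gap}_V(P)\le\mathrm{gap}_{U_m}(P)+\max_i\mathbb E_P[U^i_m-V^i]\le\tau_m+\epsilon_m+\tfrac M4\epsilon_{M-1}+\zeta\le2M\epsilon_m+\zeta .$$

The final bound also holds for $m=0$, because true gaps are at most one.

Batch $m$ plays only members of $\mathcal E_{m-1}$. It has at most $2\bar R/\epsilon_{m-1}$ rounds: for $m<M$ because $\bar R\ge1$, and for $m=M$ because $\bar R/\epsilon_{M-1}=T$. Summing over the $M$ batches gives $R(T)\le4M^2\bar R+\zeta T$. $\blacksquare$

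### A.3 Proof of Theorem 2(a)

We verify Assumption 1 with $\zeta=0$. The design below is a randomized version of D-optimal design (Kiefer and Wolfowitz, 1960); Ruan et al. (2021) study a related distributional problem. Set

$$\iota=\log\frac{4NKM}\delta,\qquad\beta=1+\sqrt{\iota/2},\qquad q=\Big\lceil\log_2\frac{2KM}\delta\Big\rceil,\qquad D=64\beta^2q(1+\gamma_T).$$

If $n<q$, play any members of $\mathcal E$ and take $\mathrm{UCB}^i=w=1$. Otherwise let $k=\lfloor n/q\rfloor\ge n/(2q)$.

**Design.** For a list $X$ of joint actions, write

$$\Lambda_X=I+\sum_{\pi\in X}\psi(\pi)\psi(\pi)^\top,\qquad\sigma_X^2(\pi)=\psi(\pi)^\top\Lambda_X^{-1}\psi(\pi).$$

Appending $\pi$ to $X$ increases $\log\det\Lambda_X$ by $\log(1+\sigma_X^2(\pi))$, and it cannot increase any value of $\sigma_X$.

Let $Q$ maximize $F(Q)=\mathbb E_{X\sim Q^{\otimes k}}\log\det\Lambda_X$ over the convex hull of $\mathcal E$. Define

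$$f(\pi)=\mathbb E_{X\sim Q^{\otimes(k-1)}}\log\big(1+\sigma_X^2(\pi)\big).$$

For $P\in\mathcal E$, the derivative of $F$ at $Q$ in the direction $P-Q$ is $k(\mathbb E_Pf-\mathbb E_Qf)$, and it is nonpositive by optimality. Moreover, $F(Q)$ is a sum of $k$ nonincreasing expected increments, the last of which is $\mathbb E_Qf$. Therefore

$$\mathbb E_Pf\le\mathbb E_Qf\le F(Q)/k\le2\gamma_T/k.\tag{5}$$

Write $Q$ as a finite mixture of members of $\mathcal E$, and draw each $P_t$ independently from this mixture. The list $X$ of the $n$ joint actions played is then i.i.d. from $Q$.

**Widths.** The list $X$ contains $q$ disjoint blocks $X'$ of length $k$. Since $\min\{1,x\}\le2\log(1+x)$, each block has $\mathbb E\min\{1,\sigma^2_{X'}(\pi)\}\le2f(\pi)$. By Markov's inequality, $\min\{1,\sigma^2_{X'}(\pi)\}\le4f(\pi)$ with probability at least $1/2$. The blocks are independent and $\sigma_X\le\sigma_{X'}$. So, with probability at least $1-K2^{-q}\ge1-\delta/(2M)$,

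$$\min\{1,\sigma_X^2(\pi)\}\le4f(\pi)\quad\text{for all }\pi.\tag{6}$$

**Calibration.** Let $\mu^i(\pi)=\psi(\pi)^\top\Lambda_X^{-1}\sum_t\psi(\pi_t)y^i_t$, where the sum runs over the current batch. Then

$$\mu^i(\pi)-V^i(\pi)=-\psi(\pi)^\top\Lambda_X^{-1}\theta^i+\sum_t\psi(\pi)^\top\Lambda_X^{-1}\psi(\pi_t)\,\big(y^i_t-V^i(\pi_t)\big).$$

The first term is at most $\sigma_X(\pi)$ in absolute value. Given $X$, the noise variables are independent and centered, and their squared coefficients sum to at most $\sigma_X^2(\pi)$. By Hoeffding's inequality, $|\mu^i-V^i|\le\beta\sigma_X$ for all $i$ and $\pi$, with probability at least $1-2NKe^{-\iota}=1-\delta/(2M)$.

Return $\mathrm{UCB}^i=\min\{1,\mu^i+\beta\sigma_X\}$ and take $w=2\beta\min\{1,\sigma_X\}$. Then $V^i\le\mathrm{UCB}^i\le V^i+w$. By (5) and (6), $\mathbb E_P[w^2]\le32\beta^2\gamma_T/k\le D/n$ for all $P\in\mathcal E$. Theorem 1 now applies. $\blacksquare$

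### A.4 Proof of Theorem 2(b)

Write $x=(h,s,\mathbf a)$ for a step, state and joint action, and $p(\cdot\mid x)$ for its transition law. Let $Z=HSK$ and $\iota=\log(3ZSM/\delta)$. If $\nu$ is binomial with mean $u$, the Bernstein and Chernoff bounds give

$$\Pr\big(|\nu-u|>\sqrt{2u\iota}+\iota\big)\le2e^{-\iota},\qquad\Pr(u>2\nu+8\iota)\le e^{-\iota}.\tag{7}$$

We will define two substochastic kernels $\bar p$ and $\tilde p$, under which missing mass ends the episode. Let $d^\pi(x)$, $\bar d^\pi(x)$ and $\tilde d^\pi(x)$ be the probabilities that $\pi$ visits $x$ under $p$, $\bar p$ and $\tilde p$. A superscript $P$ denotes the average over $\pi\sim P$.

**Warm-up.** We first build a crude model, using the layer-by-layer method of Qiao et al. (2022) and Zhang et al. (2022). It takes $H$ batches of $n_0=\lceil\bar R\rceil$ episodes.

Before batch $h$, the kernel $\tilde p$ is defined at all earlier steps. For each of the $SK$ triples $x$ at step $h$, choose a joint policy that maximizes $\tilde d^\pi(x)$. In each episode, play one of these policies uniformly at random.

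Let $\nu(x)$ and $\nu(x,s')$ be the counts at step $h$ in this batch. Call $(x,s')$ *known* if $\nu(x,s')\ge100H^2\iota$. On known pairs, put $\tilde p(s'\mid x)=\nu(x,s')/\nu(x)$ and $\bar p(s'\mid x)=p(s'\mid x)$. On all other pairs, set both to zero. The learner uses only $\tilde p$.

Apply the first bound in (7) to each $\nu(x,s')$ conditionally on $\nu(x)$, and the second without this conditioning. All these bounds hold with probability at least $1-3ZSe^{-\iota}=1-\delta/M$.

The first bound gives $|\tilde p/\bar p-1|\le1/(2H)$ on known pairs. Multiplying along trajectories yields

$$e^{-1}\bar d^\pi\le\tilde d^\pi\le e\,\bar d^\pi,\qquad\bar d^\pi\le d^\pi.\tag{8}$$

By (8), an episode of batch $h$ contains $(x,s')$ with probability at least $\max_\pi\bar d^\pi(x)p(s'\mid x)/(e^2SK)$. For an unknown pair, the second bound therefore gives

$$\bar d^\pi(x)p(s'\mid x)\le208e^2SKH^2\iota/n_0\quad\text{for all }\pi.$$

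The left side is the probability that $(x,s')$ is the first unknown pair on a trajectory of $\pi$. At each step, the total of $d^\pi-\bar d^\pi$ is the probability of having met an unknown pair earlier. Summing over at most $ZS$ pairs and $H$ steps, we obtain

$$\sum_x\big(d^\pi(x)-\bar d^\pi(x)\big)\le\frac D{2n_0},\qquad\text{where } D:=416e^2H^4S^3K^2\iota.\tag{9}$$

**The procedure Explore.** For each $x$, choose $P_x\in\mathcal E$ that maximizes $\tilde d^P(x)$. In each of the $n$ episodes, play a uniformly random $P_x$. From now on, $\nu(x)$ denotes the visit count in this batch and $\hat p$ the empirical kernel. Put $b(x)=\min\{1,\sqrt{S\iota/\nu(x)}\}$. If $\nu(x)=0$, take $b(x)=1$ and choose $\hat p(\cdot\mid x)$ arbitrarily.

With probability at least $1-2Ze^{-\iota}\ge1-\delta/M$, all $x$ and all $P\in\mathcal E$ satisfy

$$\bar d^P(x)\le\frac{e^2Z(2\nu(x)+8\iota)}n,\qquad\mathrm{TV}\big(\hat p(\cdot\mid x),p(\cdot\mid x)\big)\le b(x).\tag{10}$$

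The first inequality follows from (7) and (8). The second follows from Hoeffding's inequality and a union bound over the $2^S$ sets of states.

As in Sessa et al. (2022), let $\mathrm{UCB}^i(\pi)$ be the largest value that agent $i$ obtains from $\pi$ under any plausible transition kernel. Here a kernel is plausible if it is within total variation $b(x)$ of $\hat p$ at every $x$. By (10), $\mathrm{UCB}^i\ge V^i$.

Couple the trajectories under the maximizing kernel and under $p$ until they first differ. Total rewards lie in $[0,1]$, so by (9),

$$\mathrm{UCB}^i(\pi)-V^i(\pi)\le2\sum_xd^\pi(x)b(x)\le\frac D{n_0}+w(\pi),\qquad w(\pi):=2\sum_x\bar d^\pi(x)b(x).$$

We have $\sum_x\bar d^\pi(x)\le H$ and $(2\nu(x)+8\iota)b(x)^2\le10S\iota$. The Cauchy–Schwarz inequality and (10) then give, for all $P\in\mathcal E$,

$$\mathbb E_P[w^2]\le4H\sum_x\bar d^P(x)b(x)^2\le\frac{40e^2HZ^2S\iota}n\le\frac Dn.$$

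So after a successful warm-up, Assumption 1 holds with $\zeta=D/n_0$.

**Total regret.** Run CLOE after the warm-up until $T$ rounds have been played in total. The warm-up and the $M-1$ calls all succeed with probability at least $1-\delta$. The warm-up costs at most $2H\bar R$. Since $\bar R\ge\sqrt{DT}$, we also have $\zeta T\le\bar R$. Adding these terms to the bound of Section A.2 proves the claim. $\blacksquare$

## B. Supplementary material for Section 4

A Nash learner is also a CE learner with the same regret. It therefore suffices to treat the CE gap in setting (a) and the CCE gap in setting (b).

Write $\Gamma(P)$ for the gap in the base game and $\Gamma_j(P)$ for the gap in game $j$. Let $\bar\lambda(P)=\mathbb E_P\big[\lambda_\ell\mathbb 1[a=0]\big]$.

### B.1 Incentive constraints

**Lemma 3.** *In both settings, every distribution $P$ satisfies:*

1. $\eta\,(1-\bar\lambda(P))\le11\,\Gamma(P)$;
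2. $\mathbb E_P[\lambda_\ell^2z(a)]\le2\eta\,\bar\lambda(P)+8g_1\Gamma(P)$;
3. $\Gamma_j(P)\ge g_m\bar\lambda(P)-\eta$ *for all* $j\in\mathcal A_m$.

*Proof.* Write $\Gamma=\Gamma(P)$, and take all expectations under $P$. We first establish

$$\mathbb E\big[\eta\mathbb 1[a\ne0]+\lambda_\ell z(a)\big]\le\Gamma,\tag{11}$$

$$-\sum_{k=1}^J\lambda_k\,\mathbb E\big[\mathbb 1[\ell\ge k]\,\xi_k(a)\big]\le2\Gamma,\tag{12}$$

$$\lambda_k\,\mathbb E\big[\mathbb 1[\ell=k-1]\,\xi_k(a)\big]\le\Gamma\qquad(k\in[J]).\tag{13}$$

The left side of (11) is the explorer's gain from always playing $0$.

In setting (a), the left side of (12) is the tracker's gain from always choosing level $0$. The left side of (13) is its gain from replacing level $k-1$ by level $k$.

In setting (b), tracker $k$ gains $-\mathbb E[\mathbb 1[\ell\ge k]\xi_k(a)]$ by always playing $0$. It gains $\mathbb E[\mathbb 1[\ell=k-1]\xi_k(a)]$ by always playing $1$. Both gains are at most $\Gamma$. Then (12) and (13) follow from $\sum_k\lambda_k<2$, $\lambda_k\le1$ and $\Gamma\ge0$.

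*Claim 1.* Multiplying (13) by $4g_1/\lambda_k$ gives

$$\eta\,P(\ell=k-1,\,a=0)\le\mathbb E\big[\mathbb 1[\ell=k-1]\,\lambda_kz(a)\big]+\frac{4g_1\Gamma}{\lambda_k}.$$

We have $\lambda_kz(a)\le2\big(\eta\mathbb 1[a\ne0]+\lambda_{k-1}z(a)\big)$. For $k\ge2$ this holds because $\lambda_k=2\lambda_{k-1}$, and for $k=1$ because $\lambda_1g_1\le2g_1^2\le2\eta$.

Sum over $k$, using (11) and $\sum_k1/\lambda_k\le2/g_1$. This gives $\eta P(\ell<J,\,a=0)\le10\Gamma$. By (11), also $\eta P(a\ne0)\le\Gamma$. The claim follows because $\bar\lambda(P)\ge P(\ell=J,\,a=0)$.

*Claim 2.* Multiplying (12) by $4g_1$ gives

$$\mathbb E\Big[z(a)\sum_{k=1}^{\ell}\lambda_k^2\Big]\le\eta\,\mathbb E\Big[\mathbb 1[a=0]\sum_{k=1}^{\ell}\lambda_k\Big]+8g_1\Gamma.$$

The first inner sum is at least $\lambda_\ell^2$, and the second is at most $2\lambda_\ell$.

*Claim 3.* In game $j$, switching to action $j$ changes the explorer's value by $\lambda_\ell g_m-\eta$ when $a=0$. When $a\ne0$, the change is nonnegative. $\blacksquare$

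### B.2 Change of measure

Given the joint action, the agents receive independent Bernoulli feedback. Let $\mathbb P$ and $\mathbb P_j$ be the laws of the interaction in the base game and in game $j$. Let $\mathcal F_t$ be generated by the learner's randomness and the first $t$ rounds. Each $t_m$ is a bounded stopping time, and $P_t$ is $\mathcal F_{t-1}$-measurable. For $j\in\mathcal A_m$, define

$$I_j=22\,g_m^2\sum_{t\le t_m}\mathbb E_{P_t}\big[\lambda_\ell^2\,\mathbb 1[a=j]\big].$$

**Lemma 4.** *For $j\in\mathcal A_m$ and $E\in\mathcal F_{t_m}$, we have $\mathbb P(E\cap\{I_j\le1\})\le\sqrt{e\,\mathbb P_j(E)}$.*

*Proof.* The two games differ only in the explorer's feedback when $a=j$. There the two means lie in $[\frac14,\frac34]$ and differ by $2\lambda_\ell g_m$. Their $\chi^2$-divergence is thus at most $\frac{16}3(2\lambda_\ell g_m)^2\le22\lambda_\ell^2g_m^2$.

Let $L_t$ be the density of $\mathbb P$ with respect to $\mathbb P_j$ on $\mathcal F_t$. Then

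$$\mathbb E_j[L_t^2\mid\mathcal F_{t-1}]\le L_{t-1}^2\Big(1+22g_m^2\,\mathbb E_{P_t}\big[\lambda_\ell^2\mathbb 1[a=j]\big]\Big).$$

By $1+x\le e^x$ and optional stopping, $\mathbb E_j[L_{t_m}^2e^{-I_j}]\le1$. Hence $\mathbb E_j\big[L_{t_m}^2\mathbb 1[I_j\le1]\big]\le e$. The lemma follows by applying the Cauchy–Schwarz inequality to

$$\mathbb P(E\cap\{I_j\le1\})=\mathbb E_j\big[L_{t_m}\mathbb 1[I_j\le1]\,\mathbb 1_E\big].\qquad\blacksquare$$

### B.3 Proof of Theorem 3

We add two games to the family. They replace $V^1$ by $\mathbb 1[a=0]$ and by $\mathbb 1[a\ne0]$, and leave the trackers' values unchanged. The claimed bound equals $B/100$. Suppose, for a contradiction, that the learner's expected regret is at most $B/100$ on every game in the family.

Define the events

$$G_0=\Big\{\sum_{t\le T}\Gamma(P_t)<\frac B{22}\Big\},\qquad G_m=\Big\{\sum_{t\le t_m}\bar\lambda(P_t)\le\frac B{2c\,g_{m-1}}\Big\}\quad(m\in[M]).$$

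By Markov's inequality, $\mathbb P(G_0^c)\le0.22$.

**The first batch.** Its plan has the same law in all games. For any distribution, the gaps in the two added games sum to at least one. Hence $\mathbb E[t_1]\le B/50$. Since $\bar\lambda\le1$ and $g_0=1$, Markov's inequality gives $\mathbb P(G_1^c)\le c/25$.

**From one batch to the next.** Fix $m\in[M-1]$. For $j\in\mathcal A_m$, Lemma 3(3) gives

$$\mathbb E_j\sum_{t\le T}\bar\lambda(P_t)\le\frac{B/100+\eta T}{g_m}\le\frac{2B}{g_m}.$$

Therefore $\mathbb P_j(G_{m+1}^c)\le4c$.

On $G_0\cap G_m$, Lemma 3(2) and (2) give

$$\sum_{j\in\mathcal A_m}I_j\le22g_m\sum_{t\le t_m}\mathbb E_{P_t}[\lambda_\ell^2z(a)]\le22g_m\Big(\frac{\eta B}{c\,g_{m-1}}+\frac{8g_1B}{22}\Big)\le(22c^3+8c^4)A\le\frac A2.$$

So on this event, at least $A/2$ of the actions $j\in\mathcal A_m$ have $I_j\le1$.

Batch $m+1$ is planned at time $t_m$, so $G_{m+1}\in\mathcal F_{t_m}$. Lemma 4 now yields

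$$\mathbb P(G_0\cap G_m\cap G_{m+1}^c)\le\frac2A\sum_{j\in\mathcal A_m}\mathbb P\big(G_{m+1}^c\cap\{I_j\le1\}\big)\le2\sqrt{4ec}\le\frac1{2M}.$$

**The last batch.** The threshold in $G_M$ equals $B/(2\eta)=T/2$. On $G_M$, Lemma 3(1) therefore gives $\sum_t\Gamma(P_t)\ge\eta T/22=B/22$. Thus $G_0\cap G_M=\emptyset$.

It follows that every outcome lies in $G_0^c$, in $G_1^c$, or in $G_0\cap G_m\cap G_{m+1}^c$ for some $m\in[M-1]$. Consequently

$$1\le0.22+\frac c{25}+\frac{M-1}{2M}<1,$$

which is a contradiction. $\blacksquare$

### B.4 Proof of Corollary 1

*(i)* For the upper bound, apply Theorem 2(a) with scaled one-hot features and $\delta=1/T$. For the lower bound, apply Theorem 3(a) with $A=\lfloor K/(MJ_0)\rfloor\ge K/(2MJ_0)$.

*(ii)* If $M$ is of order $\log T/\log\log T$, then $T^{1/(8M-10)}=(\log T)^{O(1)}$, and sufficiency follows from Theorem 2(a). Any further batches can be left empty.

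For necessity, we may assume $2\le M\le\log T$. With $A=1$, the games of Theorem 3(a) have $K=O(\log^2T)$. The assumed regret bound then forces $T^{1/(8M-10)}\le(\log T)^{O(1)}$, which means $M=\Omega(\log T/\log\log T)$.

Finally, each of these games embeds in a two-step Markov game with states *start*, *win* and *lose*. At *start*, the tracker receives half of its value, which is the same known function throughout the family. The state then moves to *win* with probability $V^1(a,\ell)$, and to *lose* otherwise. The explorer receives $1/2$ at *win*, and all other rewards are zero.

A trajectory can be simulated from the explorer's Bernoulli feedback. The gap of a distribution over joint policies is at least half the gap of its first-step marginal in the bandit game. The lower bound therefore transfers with the loss of a factor of two. $\blacksquare$
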